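# The Exact Cycle Threshold for Stochastic Shapley Rankings in FANOVA Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a FANOVA Gaussian process (GP), the Shapley values of a prediction are jointly Gaussian. Mohammadi et al. (2025) proposed comparing two features by the posterior probability that one attribution exceeds the other in absolute value. We ask how confident such comparisons must be before they are guaranteed to fit into a ranking. A simple majority guarantees nothing, since every tournament occurs. Slightly more confidence is enough, however, for any number of features and any correlations. We determine the exact threshold, $p_\star\approx 0.5632$. Every comparison with probability above $p_\star$ agrees with the score
$$\text{mean}^2+\lambda_\star\cdot\text{variance},\qquad \lambda_\star\approx0.428,$$
whereas at every lower level some FANOVA GP posterior has a cycle of four features. The score therefore has the best worst-case guarantee of any ranking rule, including rules that use the full covariance matrix. The same theorem gives the sharp limit on the intransitivity of Pitman closeness for jointly normal estimators. In contrast, mean absolute attributions over many instances admit no dimension-free threshold below one.

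## 1 Introduction

Feature attributions are usually read as a ranking: the user sorts the features by the size of their Shapley values and inspects the first few (Lundberg and Lee, 2017). When the model is a Gaussian process, the attributions are themselves random (Chau et al., 2023), and it is no longer clear what should be sorted. A feature may have a small expected attribution and still be likely to have a large one.

For FANOVA GPs, Mohammadi et al. (2025) computed the exact joint posterior of the stochastic Shapley values $\phi_1,\dots,\phi_d$. In their Section 5.2 they summarize it by a directed graph, whose edge from $i$ to $j$ carries the probability that $|\phi_i|$ is at least $|\phi_j|$. One would like to read a ranking off this graph. But the graph might say that a first feature probably matters more than a second, the second more than a third, and the third more than the first. *Can this happen, and how confident can the comparisons around such a cycle be?*

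Known results on nontransitive comparisons do not settle the question. For arbitrary random variables, all comparisons around a cycle of length $d$ can have probability $1-1/d$. For independent variables the sharp dimension-free limit is $3/4$ (Usiskin, 1964; Trybuła, 1965), but Shapley values are correlated. Caplin and Nalebuff (1988, 1991) obtained the threshold $1-1/e$ for preferences that are linear in a log-concave random vector. The event $|\phi_i|>|\phi_j|$, however, is a pair of opposite wedges and not a half-space.

The comparison of absolute values is classical in estimation theory, where it is called Pitman closeness (Pitman, 1937; Keating et al., 1993). Its intransitivity is a standard objection to it (Robert et al., 1993; see Liu and Zhou, 2026, for a recent example). We know of no earlier determination of how strong its cycles can be for jointly normal variables.

This paper gives the exact answer. The contributions are as follows.

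1. **Majorities are arbitrary.** Every tournament is the majority graph of a FANOVA GP explanation.
2. **The threshold is about 56%.** There is an explicit constant $p_\star\approx0.5632$ above which comparisons never cycle. It is sharp for every $d\ge4$.
3. **A simple ranking rule is optimal.** Sorting by $\text{mean}^2+\lambda_\star\cdot\text{variance}$ respects all comparisons above $p_\star$. No rule has a better guarantee, and no other weight on the variance matches it.
4. **Averaging removes the guarantee.** Mean absolute attributions over many instances can cycle at every level below $1-1/d$.

## 2 Preliminaries

**Notations.** The feature set is $\mathcal D=\{1,\dots,d\}$. The standard normal density and distribution function are $\gamma$ and $\Phi$. Gaussian laws may be degenerate. Probabilities involving Shapley values refer to the posterior, with the hyperparameters held fixed.

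### 2.1 FANOVA GPs and their Shapley values

Each feature $j$ has a reference measure $P_j$ and a base kernel $k_j$. These give the constrained kernel (Durrande et al., 2013; Lu et al., 2022)
$$\tilde k_j(s,t)=k_j(s,t)-\frac{\int k_j(s,z)\,dP_j(z)\int k_j(t,z)\,dP_j(z)}{\iint k_j\,dP_j\,dP_j}.$$
A FANOVA GP is a sum $f=\sum_{\mathcal S\subseteq\mathcal D}f_{\mathcal S}$ of a priori independent centered GPs, where $f_{\mathcal S}$ has kernel $\sigma^2_{|\mathcal S|}\prod_{j\in\mathcal S}\tilde k_j$. It is observed with independent Gaussian noise of variance $\sigma_{\rm n}^2>0$. The stochastic Shapley values (SSVs) at an instance $x$ are
$$\phi_i(x)=\sum_{\mathcal S\ni i}\frac{f_{\mathcal S}(x_{\mathcal S})}{|\mathcal S|}.$$
They are linear in the components, so their posterior is Gaussian. We write $m_i$ and $s_i^2$ for the posterior mean and variance of $\phi_i$. The recursions of Mohammadi et al. (2025) give both exactly.

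### 2.2 Comparison graphs

**Definition 1 (Comparison graph and score).** Let $\pi_{ij}=\mathbb P(|\phi_i|>|\phi_j|)$. The *comparison graph at level $p$* has an edge $i\to j$ whenever $\pi_{ij}>p$. The *score* of feature $i$ with weight $\lambda$ is
$$J_i(\lambda)=m_i^2+\lambda s_i^2 .$$

Ties $|\phi_i|=|\phi_j|$ have probability zero unless $\phi_i=\pm\phi_j$ almost surely, so the strict inequality matters only in that case.

For standard normal variables $Z,Z'$ that are jointly Gaussian with correlation $-r$, define
$$H(a,b,r)=\mathbb P\big((a+Z)(b+Z')>0\big).$$
This is a sum of two bivariate normal orthant probabilities. The first identity below is the standard reduction for ratios of normal variables (see Hinkley, 1969).

**Lemma 2.** *Suppose $U=\phi_i+\phi_j$ and $V=\phi_i-\phi_j$ have positive standard deviations $s_U,s_V$. Put $a=\mathbb EU/s_U$, $b=\mathbb EV/s_V$ and $r=-\operatorname{corr}(U,V)$. Then*
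$$\pi_{ij}=H(a,b,r),\qquad J_i(\lambda)-J_j(\lambda)=s_Us_V\,(ab-\lambda r).$$

**Which Gaussian laws occur?** Multiplying all attributions by a positive constant changes no comparison. We therefore call a Gaussian law *approachable* if it is a weak limit of positively rescaled SSV posteriors. The next result lets us construct examples directly as Gaussian vectors.

**Proposition 3.**

1. *Fix $d$, the noise variance, and any order variances with $\sigma_1>0$. Use squared exponential base kernels, standard normal reference measures and the instance $x=(1,\dots,1)$. As the lengthscale and the data vary, every Gaussian law on $\mathbb R^d$ is approachable.*
2. *Every Gaussian law on $\mathbb R^{d\times T}$ is approachable by the joint SSVs at $T$ instances of FANOVA GPs with categorical features and suitable base kernels.*

## 3 Ranking the features of one instance

**Majority comparisons.** Signed comparisons cannot cycle at level $1/2$, because $\mathbb P(\phi_i>\phi_j)>1/2$ exactly when $m_i>m_j$. Absolute values behave very differently. They satisfy an analogue of McGarvey's (1953) theorem on majority voting. Recall that a tournament chooses one direction for each pair of vertices.

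**Theorem 4.** *Every tournament on $\mathcal D$ is the comparison graph at level $1/2$ of a FANOVA GP posterior with squared exponential base kernels.*

**Two ways to win a comparison.** A feature can win through a larger mean or through a larger variance. To measure the two effects, define for $0<\lambda<1$
$$A(\lambda)=\max_{a>0}\ \big\{\Phi(a)+\Phi(\lambda/a)-1\big\}, \tag{1}$$
$$B(\lambda)=\max_{0\le r\le1}\ \Big\{2\Phi(\sqrt{\lambda r})\,\Phi(-\sqrt{\lambda r})+\frac1\pi\int_0^r\frac{e^{-\lambda r/(1-\rho)}}{\sqrt{1-\rho^2}}\,d\rho\Big\}. \tag{2}$$
The expressions in braces equal $H(a,\lambda/a,1)$ and $1-H(\sqrt{\lambda r},\sqrt{\lambda r},r)$, respectively.

**Theorem 5.** *Let $0<\lambda<1$ and let $(\phi_i,\phi_j)$ be jointly Gaussian.*

1. *If $J_i(\lambda)=J_j(\lambda)$ and $|m_i|>|m_j|$, then*
$$\pi_{ij}\le A(\lambda),\qquad \pi_{ji}\le B(\lambda).$$
*Each bound is attained by such a pair.*
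2. *If $J_i(\lambda)\le J_j(\lambda)$, then $\pi_{ij}\le\max\{A(\lambda),B(\lambda)\}$.*

Increasing $\lambda$ worsens the first bound and improves the second. The best weight balances them.

**Lemma 6.** *On $(0,1)$, the function $A$ is continuous and strictly increasing, and $B$ is continuous and strictly decreasing. They cross at a unique point $\lambda_\star$, and $\lambda_\star<1/2$.*

We set
$$p_\star=A(\lambda_\star)=B(\lambda_\star).$$
Numerically, $\lambda_\star\approx0.428$ and $p_\star\approx0.5632$ (Appendix B).

### 3.1 The optimal ranking rule

So far $p_\star$ is only the best guarantee within one family of scores. A rule that is nonlinear in $m_i^2$ and $s_i^2$, or that uses the correlations, could conceivably do better. Our main theorem excludes this.

**Theorem 7.**

1. *For every Gaussian vector $(\phi_1,\dots,\phi_d)$,*
$$\pi_{ij}>p_\star\quad\Longrightarrow\quad m_i^2+\lambda_\star s_i^2>m_j^2+\lambda_\star s_j^2 .$$
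*In particular, the comparison graph at level $p_\star$ is acyclic.*
2. *There is a Gaussian vector in $\mathbb R^4$ with*
$$\pi_{12}=\pi_{23}=\pi_{34}=\pi_{41}=p_\star.$$
3. *For every $d\ge4$ and $p<p_\star$, some FANOVA GP posterior with squared exponential base kernels has a cycle at level $p$. For that posterior, every ranking places some $i$ below some $j$ with $\pi_{ij}>p$.*
4. *For every real $\lambda\ne\lambda_\star$, some such posterior has a pair with $\pi_{ij}>p_\star$ and $J_i(\lambda)<J_j(\lambda)$.*

The reason for sharpness is that $\pi_{ij}$ is unchanged when the sum $U$ and the difference $V$ are rescaled separately. We use this freedom to give the two extremal pairs of Theorem 5 *the same marginal laws*. Under one correlation the feature with the larger mean wins with probability $p_\star$. Under the other it loses with probability $p_\star$. Alternating the two correlations around a square produces the cycle.

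The resulting procedure is to compute the means and variances of the SSVs and sort by $J_i(\lambda_\star)$. No feature then beats a higher-ranked one with probability above $p_\star$. Neither posterior samples nor off-diagonal covariances are needed. The convenient weight $3/7$ gives the guarantee $0.5634$.

**Pitman closeness.** Parts 1 and 2 use only joint normality. Apply them to the errors of finitely many jointly normal estimators of a scalar, at a fixed parameter value. Then "is closer with probability above $p$" is always acyclic if and only if $p\ge p_\star$. Moreover, no competitor is closer than the minimizer of $\text{bias}^2+\lambda_\star\cdot\text{variance}$ with probability above $p_\star$.

## 4 Ranking features globally by mean absolute attribution

A common global summary averages the absolute attributions over instances $x^{(1)},\dots,x^{(T)}$ (Lundberg et al., 2020):
$$I_i=\frac1T\sum_{t=1}^T|\phi_i(x^{(t)})| .$$
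The posterior probabilities $\mathbb P(I_i>I_j)$ define comparison graphs as before. One might expect averaging to make these graphs more consistent. In the worst case, it removes every constraint that Gaussianity imposed.

**Theorem 8.** *Let $d\ge3$, let $\mu$ be a probability distribution on the $d!$ strict orderings of $\mathcal D$, and let $0<\varepsilon<1$. There are a FANOVA GP posterior and finitely many instances for which $(I_1,\dots,I_d)$ has each ordering $\omega$ with probability at least $(1-\varepsilon)\mu(\omega)$. Consequently, the smallest level at which these graphs are always acyclic is $1-1/d$.*

## 5 Illustrations

### 5.1 A nearly extremal cycle

Let $Z_1,Z_2$ be jointly standard normal with correlation $-4/5$, and take
$$\phi=(14-16Z_1,\ \ 6+25Z_1,\ \ 14-16Z_2,\ \ 6+25Z_2).$$
Lemma 2 gives
$$\pi_{12}=\pi_{34}=\Phi(20/9)+\Phi(8/41)-1\approx0.564,$$
$$\pi_{23}=\pi_{41}=1-H\Big(\frac{20}{39},\frac{8}{\sqrt{241}},\frac{369}{39\sqrt{241}}\Big)\approx0.561 .$$
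Thus $1\to2\to3\to4\to1$ is a cycle at level $0.56$. With weight $3/7$, features 1 and 3 score $305.7$, and features 2 and 4 score $303.9$. The ranking keeps the two edges above $p_\star$ and overrules the two below it.

### 5.2 The choice of weight

The worst-case probability of a comparison overruled by $J(\lambda)$ is the larger entry in each column.

| $\lambda$ | $\to0$ | $1/4$ | $3/7$ | $1/2$ | $\to1$ |
|---|---|---|---|---|---|
| $A(\lambda)$ | 0.5 | 0.5337 | **0.5633** | **0.5762** | **0.6827** |
| $B(\lambda)$ | **1** | **0.6365** | 0.5629 | 0.5445 | 0.5 |

The first column corresponds to sorting by the absolute posterior mean, which can contradict a nearly certain comparison. The last corresponds to sorting by the second moment, which gives the variance too much weight.

## 6 Discussion

The comparison graph of a Gaussian explanation can be an arbitrary tournament, yet its edges above $p_\star\approx0.5632$ always fit into one ranking. That ranking depends only on marginal means and variances, and its guarantee cannot be improved.

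These are worst-case results. The cyclic posteriors are constructed, and we make no claim about how often cycles arise on real data. For $d=3$, Theorems 4 and 7 place the threshold in $(1/2,p_\star]$, and we have not determined it. The positive result requires a Gaussian posterior, so it does not cover mixtures over hyperparameters or variance-based Shapley values.

## A Proofs

### A.1 Proof of Lemma 2, and a derivative formula

The lemma follows from
$$UV=\phi_i^2-\phi_j^2,\qquad \mathbb EU\,\mathbb EV=m_i^2-m_j^2,\qquad \operatorname{Cov}(U,V)=s_i^2-s_j^2 .\qquad\square$$

We record some facts for later use. Since $(a+Z)(b+Z')$ has no atom at zero, $H$ is continuous on $\mathbb R^2\times[-1,1]$. Changing signs gives
$$H(-a,-b,r)=H(a,b,r),\qquad H(a,-b,-r)=1-H(a,b,r). \tag{3}$$

For $|r|<1$, put
$$u=\frac{b+ra}{\sqrt{1-r^2}},\qquad v=\frac{a+rb}{\sqrt{1-r^2}},\qquad\text{so that}\qquad a^2+u^2=b^2+v^2. \tag{4}$$
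Given $Z'=-b$, the variable $Z$ is $N(rb,1-r^2)$. Also, the derivative of a bivariate normal distribution function in its correlation is the density at the corner (Plackett, 1954). Hence
$$\partial_bH=\gamma(b)\,(2\Phi(v)-1),\qquad \partial_rH=-\frac{2\gamma(b)\gamma(v)}{\sqrt{1-r^2}}. \tag{5}$$
Integrating the second formula from zero correlation identifies the expression in (2) as $1-H(\sqrt{\lambda r},\sqrt{\lambda r},r)$. For $r=1$ and $a,b\ge0$, we have directly $H(a,b,1)=\mathbb P(-a<Z<b)=\Phi(a)+\Phi(b)-1$.

For $w\ge0$, define
$$G(w)=\int_0^1e^{w(1-t^2)/2}\,dt=\sum_{k\ge0}\frac{w^k}{1\cdot3\cdots(2k+1)} .$$
Then $2\Phi(v)-1=2v\gamma(v)G(v^2)$. The integral also shows that $G\ge1$, that $0<G'\le G/2$, and that $G(w)\to\infty$ as $w\to\infty$.

Fix $0<\lambda<1$. By Lemma 2, equal scores correspond to $r=ab/\lambda$, so we study
$$h(a,b)=H(a,b,ab/\lambda)\qquad\text{on}\qquad\Omega=\{a,b\ge0:\ ab\le\lambda\}.$$
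This function is continuous and symmetric, and equals $1/2$ on both axes. For $ab<\lambda$ we have
$$v=\frac{a(\lambda+b^2)}{\lambda\sqrt{1-r^2}}.$$
The chain rule and (5) now give
$$\partial_bh(a,b)=\frac{2a\,\gamma(b)\gamma(v)}{\lambda\sqrt{1-r^2}}\ \Big[(\lambda+b^2)\,G(v^2)-1\Big]. \tag{6}$$

### A.2 Proof of Proposition 3

It suffices to treat a target $N(m,K)$ with $K$ positive definite. After rescaling the target, assume $K\prec\sigma_1^2I$. Set
$$W=\frac{\sigma_{\rm n}}{\sqrt2}\,(K^{-1}-\sigma_1^{-2}I)^{1/2},\qquad \delta=\frac{\sigma_{\rm n}^2}{2}\,W^{-1}K^{-1}m.$$
Let $\theta\sim N(0,\sigma_1^2I)$ and $\Delta=W\theta+\eta$, where $\eta\sim N(0,\sigma_{\rm n}^2I/2)$ is independent of $\theta$. Given $\Delta=\delta$, the precision of $\theta$ is $\sigma_1^{-2}I+2W^2/\sigma_{\rm n}^2=K^{-1}$, and its mean is $2KW\delta/\sigma_{\rm n}^2=m$. Thus
$$\theta\mid\{\Delta=\delta\}\sim N(m,K). \tag{7}$$
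We reproduce this regression within each model. Let $w_k$ denote the rows of $W$.

**Part 2.** Split each $w_k\in\mathbb R^{dT}$ into $d$ blocks in $\mathbb R^T$. Let the levels of every feature be these blocks, the basis vectors $e_1,\dots,e_T$, and all their negatives. Use the uniform measure on this finite symmetric set and the base kernel $1+s\cdot t$. Then $\tilde k(s,t)=s\cdot t$.

Take $\sigma_q=0$ for $q\ge2$, so that $f(x)=f_\varnothing+\sum_j\theta_j\cdot x_j$. At $x^{(t)}=(e_t,\dots,e_t)$ we have $\phi_j(x^{(t)})=\theta_{j,t}$. Observe the responses $\pm\delta_k$ at the inputs $\pm w_k$. The half-differences of the paired responses form the vector $\Delta$. Their half-sums are independent of $(\theta,\Delta)$. The posterior is therefore (7).

**Part 1.** With lengthscale $\ell$, Gaussian integration gives, for fixed $s,t$,
$$\tilde k(s,t)=e^{-(s-t)^2/(2\ell^2)}-\frac{\ell\sqrt{\ell^2+2}}{\ell^2+1}\,e^{-(s^2+t^2)/(2\ell^2+2)}=\frac{st}{\ell^2}+O(\ell^{-4}).$$
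So, at finitely many points, the prior covariance of $\ell f_{\{j\}}$ converges to that of $s\mapsto\theta_js$. The variances of $\ell f_{\mathcal S}$ tend to zero for $|\mathcal S|\ge2$.

Let $\ell^2\to\infty$ through the integers. Observe each input $\pm w_k$ exactly $\ell^2$ times, with response $\pm\delta_k/\ell$. The averages $\bar y_k^\pm$ are sufficient statistics. Put
$$\Delta_k^\ell=\tfrac\ell2(\bar y_k^+-\bar y_k^-),\qquad S_k^\ell=\tfrac\ell2(\bar y_k^++\bar y_k^-).$$
Under the prior:

- the covariance of $(\ell\phi,\Delta^\ell)$ converges to that of $(\theta,\Delta)$;
- its cross-covariance with $S^\ell$ tends to zero, because the linear terms cancel in $S^\ell$, while $f_\varnothing$ appears in neither $\phi$ nor $\Delta^\ell$;
- $\operatorname{Cov}(S^\ell)\succeq\sigma_{\rm n}^2I/2$.

Conditioning on $S^\ell=0$ therefore leaves $(\ell\phi,\Delta^\ell)$ centered, with the same limiting covariance. Since $\operatorname{Cov}(\Delta)$ is invertible, conditioning further on $\Delta^\ell=\delta$ gives a law for $\ell\phi$ that converges to (7). $\square$

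We apply the proposition through the following observation. Events given by strict comparisons are open. By the portmanteau theorem, a strict lower bound on the probability of such an event under the limit law also holds for all sufficiently close posteriors.

### A.3 Proof of Theorem 4

Assume $d\ge2$ and let $\lambda=1/G(2)\in(0,1)$. For small $\varepsilon>0$, set
$$m_i=1+i\varepsilon,\qquad s_i^2=1-(m_i^2-1)/\lambda,$$
so that all scores $J_i(\lambda)$ are equal. For $i>j$, choose the correlation $\rho_{ij}=-1/d$ if the tournament contains $i\to j$, and $\rho_{ij}=1/d$ otherwise. The correlation matrix is positive definite by diagonal dominance.

For $i>j$, Lemma 2 gives $\pi_{ij}=h(a,b)$ with $a,b>0$. As $\varepsilon\to0$,
$$a\to a_0=\sqrt{2/(1+\rho_{ij})},\qquad b\to0.$$
At $(a_0,0)$ the bracket in (6) equals $G(a_0^2)/G(2)-1$, which has the sign of $-\rho_{ij}$. By continuity, $\partial_bh$ has this sign near $(a_0,0)$. Since $h(a,0)=1/2$, so does $\pi_{ij}-1/2$ for small $\varepsilon$. As $\pi_{ji}=1-\pi_{ij}$, every edge of the tournament has probability above $1/2$. Proposition 3 completes the proof. $\square$

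### A.4 Proof of Theorem 5

**Step 1: the maximum of $h$.** Fix $a>0$. Both $\lambda+b^2$ and $v$ increase with $b$, so the bracket in (6) is strictly increasing in $b$. Hence $\partial_bh$ can change sign only from negative to positive, and $h(a,\cdot)$ is largest at an endpoint:
$$h(a,b)\le\max\{1/2,\ \Phi(a)+\Phi(\lambda/a)-1\}.$$

On the curve $ab=\lambda$, write $a=\sqrt\lambda\,e^{t/2}$ and $b=\sqrt\lambda\,e^{-t/2}$. The function $\Phi(a)+\Phi(b)-1$ is even in $t$ and tends to $1/2$ as $t\to\infty$. Its derivative is $(a\gamma(a)-b\gamma(b))/2$, which has the sign of $t-\lambda\sinh t$. On $t>0$ it therefore increases up to the unique root $t_\lambda$ of
$$\frac{\sinh t}{t}=\frac1\lambda, \tag{8}$$
and then decreases. Thus $\max_\Omega h=A(\lambda)>1/2$, attained at
$$a_\lambda=\sqrt\lambda\,e^{t_\lambda/2},\qquad b_\lambda=\sqrt\lambda\,e^{-t_\lambda/2}.$$

**Step 2: the minimum of $h$ is interior.** We have $|h(a,b)-\Phi(b)|\le\Phi(-a)$. As $a\to\infty$ in $\Omega$, we also have $b\to0$. Together with symmetry, this shows that $h\to1/2$ at infinity.

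At $b=0$ the bracket in (6) is $\lambda G(a^2)-1$, which is negative for small $a>0$. So $h$ takes values below $1/2$. It therefore attains its minimum, and every minimizer has $a,b>0$.

As $b\uparrow\lambda/a$, we have $v\to\infty$, so the bracket becomes positive. Hence no minimizer lies on the curve $ab=\lambda$.

**Step 3: the minimizer is symmetric.** At an interior minimizer both partial derivatives vanish. By (6) and its symmetric counterpart,
$$\lambda+b^2=\frac1{G(v^2)},\qquad \lambda+a^2=\frac1{G(u^2)} .$$
Combining these equations with (4) gives
$$v^2+\frac1{G(v^2)}=u^2+\frac1{G(u^2)} .$$
The function $w+1/G(w)$ has derivative $1-G'/G^2\ge1/2$, so it is injective. Therefore $u^2=v^2$, and (4) gives $a=b$.

It follows that $\min_\Omega h=1-B(\lambda)$. On the diagonal, $a=b=\sqrt{\lambda r}$, and the critical point equation reads
$$\lambda(1+r)\,G\Big(\frac{\lambda r(1+r)}{1-r}\Big)=1. \tag{9}$$
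The left side increases strictly from $\lambda$ to infinity on $[0,1)$. Thus (9) has a unique root $r_\lambda\in(0,1)$, and the minimizer is $a=b=c_\lambda:=\sqrt{\lambda r_\lambda}$.

**Step 4: part 1.** Suppose the scores are equal and $|m_i|>|m_j|$. Then $\operatorname{Cov}(U,V)=s_i^2-s_j^2<0$, so both $U$ and $V$ are nondegenerate. Lemma 2 gives $ab=\lambda r>0$. By (3),
$$\pi_{ij}=h(|a|,|b|),\qquad \pi_{ji}=1-h(|a|,|b|).$$
Steps 1–3 give the two bounds. To attain them, take $U=a+Z$ and $V=b+Z'$ with the respective extremal parameters, and put $\phi_i=(U+V)/2$ and $\phi_j=(U-V)/2$.

**Step 5: part 2.** If $J_i=0$, then $\phi_i=0$ and $\pi_{ij}=0$. Otherwise, multiply $\phi_j$ by $\sqrt{J_i/J_j}\le1$. This equalizes the scores and can only increase $\pi_{ij}$.

If now $|m_i|\ne|m_j|$, apply part 1 in the appropriate order. If $|m_i|=|m_j|$, then also $s_i=s_j$. In that case $U$ and $V$ are independent and one of them is centered. So $UV$ is symmetric and $\pi_{ij}\le1/2$. $\square$

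### A.5 Proof of Lemma 6

The roots of the strictly monotone equations (8) and (9) depend continuously on $\lambda$, so $A$ and $B$ are continuous.

Evaluating (1) at $a_\lambda$ with a larger weight shows that $A$ is strictly increasing. By (5), $H(c,c,r)$ is strictly increasing in $c>0$ for $0<r<1$. Evaluating (2) at $r_\lambda$ with a smaller weight therefore shows that $B$ is strictly decreasing.

As $\lambda\to0$,
$$A(\lambda)\le\Phi(b_\lambda)\le\Phi(\sqrt\lambda)\to\tfrac12,\qquad B(\lambda)\ge2\Phi(-\sqrt\lambda)\to1,$$
where the second bound uses $r=1$. It remains to show that $A(1/2)>B(1/2)$.

The series for $G$ gives $1+w/3<G(w)<(1-w/3)^{-1}$ for $0<w<3$. If $\lambda\le1/2$, the left side of (9) at $r=1/2$ is at most $\frac34G(\frac34)<1$. Hence
$$r_\lambda>1/2\qquad\text{for all }\lambda\le1/2. \tag{10}$$
For $\lambda=1/2$ and $r=0.55$, the left side of (9) exceeds $0.775\,(1+0.94/3)>1$. Thus $1/2<r_{1/2}<0.55$, and $c_{1/2}>1/2$. Formula (2) now gives
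$$B(\tfrac12)\le2\Phi(\tfrac12)\Phi(-\tfrac12)+\frac{e^{-1/4}\arcsin0.55}{\pi}<0.427+0.145=0.572 .$$
On the other hand, $A(\tfrac12)\ge\Phi(2)+\Phi(\tfrac14)-1>0.575$. $\square$

### A.6 Proof of Theorem 7

**Part 1.** This is Theorem 5(2) at $\lambda_\star$. The score strictly decreases along every edge, so there is no cycle.

**Part 2.** Write $\lambda=\lambda_\star$ and $(a,b,c,r)=(a_\lambda,b_\lambda,c_\lambda,r_\lambda)$. By Lemma 6, $1/\lambda>2>\sinh(\log2)/\log2$, so (8) gives $t_\lambda>\log2$. Together with (10), this yields
$$b^2<\lambda/2<c^2<\lambda<a^2 .$$
We may therefore define positive numbers $M,N$ by
$$M^2=b^{-2}-c^{-2},\qquad N^2=c^{-2}-a^{-2}.$$
They satisfy $M^2(c^{-2}-a^{-2})=N^2(b^{-2}-c^{-2})$, that is,
$$\frac{M^2}{a^2}+\frac{N^2}{b^2}=\frac{M^2+N^2}{c^2}. \tag{11}$$

Let $Z$ be standard normal, and let $Q,Q'$ be jointly standard normal with correlation $-r$. Consider the two pairs
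$$(U,V)=\big(M(1+Z/a),\ N(1-Z/b)\big),$$
$$(U',V')=\big(M(1+Q/c),\ N(1+Q'/c)\big).$$
They have the same means. By (11), they have the same sum of variances. They also have the same covariance, because $1/(ab)=1/\lambda=r/c^2$.

Put $X=U+V$ and $Y=U-V$, and define $X',Y'$ likewise. The three equalities just noted show that $X$ has the law of $X'$ and $Y$ has the law of $Y'$. Nevertheless,
$$\mathbb P(|X|>|Y|)=H(a,b,1)=A(\lambda)=p_\star,$$
$$\mathbb P(|Y'|>|X'|)=1-H(c,c,r)=B(\lambda)=p_\star .$$

Write $X=x_0+x_1Z$ and $Y=y_0+y_1Z$. Since $r<1$, both $X'$ and $Y'$ have positive variance, so $x_1,y_1\neq0$. Define
$$Z_1=(Y'-y_0)/y_1,\qquad Z_2=(X'-x_0)/x_1 .$$
This pair is jointly Gaussian with standard marginals, and hence exchangeable. Set
$$\phi=(x_0+x_1Z_1,\ \ y_0+y_1Z_1,\ \ x_0+x_1Z_2,\ \ y_0+y_1Z_2).$$
The pairs $(\phi_1,\phi_2)$ and $(\phi_3,\phi_4)$ have the law of $(X,Y)$. The pair $(\phi_2,\phi_3)$ equals $(Y',X')$, and by exchangeability $(\phi_4,\phi_1)$ has the same law. All four comparison probabilities equal $p_\star$.

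**Part 3.** Append $d-4$ independent Gaussian coordinates and apply Proposition 3(1). Every ranking reverses at least one edge of the resulting cycle.

**Part 4.** If $\lambda>\lambda_\star$, choose $\lambda'$ with $\lambda_\star<\lambda'<\min(\lambda,1)$ and take a pair attaining $A(\lambda')>p_\star$. Its scores tie at $\lambda'$ and its winner has the smaller variance. So the winner has a strictly smaller score at $\lambda$.

If $\lambda<\lambda_\star$, choose $\max(\lambda,0)<\lambda'<\lambda_\star$ and take a pair attaining $B(\lambda')>p_\star$. Its winner has the larger variance, and again has a strictly smaller score at $\lambda$.

Weak convergence of Gaussian laws implies convergence of means and variances, and rescaling preserves the order of scores. Proposition 3(1) therefore transfers both examples to FANOVA GP posteriors. $\square$

### A.7 Proof of Theorem 8

Let $Z$ be standard normal. For the orderings with $\mu(\omega)>0$, choose disjoint compact intervals $E_\omega$ with
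$$\mathbb P(Z\in E_\omega)=(1-\varepsilon/2)\,\mu(\omega).$$
Choose continuous, compactly supported, piecewise linear functions $g_1,\dots,g_d$ whose values are in the strict order $\omega$ throughout $E_\omega$.

Let $z_1,\dots,z_T$ be all their breakpoints, and let $c_{it}$ be half the jump of $g_i'$ at $z_t$. Then
$$g_i(z)=\sum_tc_{it}\,|z-z_t| .$$
Indeed, the difference of the two sides is affine. It equals $L(z)=\sum_tc_{it}(z-z_t)$ near $-\infty$ and $-L(z)$ near $+\infty$, so it is zero.

Take $C>\max_{i,t}|c_{it}|$ and consider the Gaussian array $\phi_{it}=(C+c_{it})(Z-z_t)$. It satisfies
$$\sum_t|\phi_{it}|=C\sum_t|Z-z_t|+g_i(Z).$$
The first term does not depend on $i$, so these sums have ordering $\omega$ whenever $Z\in E_\omega$. Proposition 3(2) gives the first claim.

Now let $\mu$ be uniform on the $d$ cyclic shifts of the ordering $1>2>\dots>d$. Each edge of the cycle $1\to2\to\dots\to d\to1$ then has probability at least $(1-\varepsilon)(1-1/d)$.

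Conversely, suppose every edge of a cycle of length at most $d$ had probability above $1-1/d$. By the union bound, all its strict inequalities would hold simultaneously with positive probability, which is impossible. $\square$

## B Evaluating the Constants

The constants are defined exactly by (1), (2) and Lemma 6, and the proofs do not use their decimal values. To evaluate them, solve the scalar equations (8) and (9). The expression in (2) can be computed by quadrature or by Owen's (1956) series
$$1-H(c,c,r)=\frac2\pi\Big[\arctan k-\sum_{j\ge0}\frac{(-1)^jk^{2j+1}}{2j+1}\,\mathbb P\big(\mathrm{Poisson}(c^2/2)>j\big)\Big],\qquad k=\sqrt{\frac{1+r}{1-r}} .$$
At $\lambda=3/7$ one finds
$$t_\lambda\approx2.440,\quad a_\lambda\approx2.218,\quad b_\lambda\approx0.1933,\quad A\approx0.56333,$$
$$r_\lambda\approx0.6095,\quad c_\lambda\approx0.5111,\quad B\approx0.56293 .$$
By monotonicity, $p_\star$ lies between these values of $A$ and $B$. The slopes there are $A'\approx0.177$ and $B'\approx-0.292$. One Newton step gives $\lambda_\star\approx0.4277$ and $p_\star\approx0.5632$.

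## Frequently Asked Questions (FAQ)

**Q1: Is the graph at level $p_\star$ transitive?** The theorem asserts acyclicity, which is what a compatible ranking requires. A directed path from $i$ to $j$ implies $J_i(\lambda_\star)>J_j(\lambda_\star)$, and hence $\pi_{ji}\le p_\star$. We do not claim that it forces an edge from $i$ to $j$.

**Q2: How does this differ from confidence sets for feature ranks?** Methods such as that of Neuhof and Benjamini (2024) control the probability that a collection of rank statements contains an error. We ask whether the pairwise posterior judgments are compatible with any ranking at all. The optimal ranking respects every judgment above $p_\star$, but the posterior probability that the entire ranking is correct may still be small.
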